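\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\sub}{\mathrm{subhom}}
\newcommand{\ssub}{\textup{s-subhom}}
\newcommand{\nrm}{\mathrm{norm}}

\title{Fixed Points of Subhomogeneous Deep Equilibrium Models:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subhomogeneous deep equilibrium models rest on a theorem of Sittoni and Tudisco, which states that a positive Lipschitz operator that is subhomogeneous of degree $\mu<1$ contracts the Thompson metric and has a unique, globally attracting positive fixed point. However, this theorem is false as stated, so it cannot be proved at full strength: for every $\mu>0$ we give a two-neuron layer that satisfies its hypotheses and has three fixed points. In this paper, we give short proofs of what remains true. Existence holds under the original hypotheses. The contraction estimate holds if and only if the operator is \emph{strongly} subhomogeneous, and uniqueness and the stated convergence rate then follow. Its proof is a single integration along a line and needs no calculus of generalized Jacobians. We also correct the results for normalized layers, and show that no nonconstant positive activation guarantees uniqueness for all weight matrices.
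\end{abstract}

\section{Introduction}

A deep equilibrium (DEQ) model \citep{bai2019} computes its hidden state by solving an equation $z=F(z)$. The output is well defined when this equation has exactly one solution, and it is easy to compute when the iteration $z_{k+1}=F(z_k)$ converges. Guarantees of this kind usually constrain the weights \citep{winston2020}.

\citet{ST} proposed to constrain the activation function instead. We write ST-$x$ for statement number $x$ of their paper. Their main theorem concerns a Lipschitz operator $F$ that maps positive vectors to positive vectors and is $\mu$-subhomogeneous, which for smooth $F$ means $|F'(z)z|\le\mu F(z)$. It asserts that $F$ is $\mu$-Lipschitz in the Thompson metric (ST-3.6), and that for $\mu<1$ there is a unique positive fixed point, to which the iterates converge at rate $\mu^k$ (ST-3.7). The published argument combines a set-valued mean value theorem, Carath\'eodory's theorem and Clarke's chain rule.

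No proof of this statement, simple or otherwise, can exist, because it fails for a layer $\tanh(Wz)+b$ on $\R^2$ (Example~\ref{ex:main}). The gap is in the last display of the proof of ST-3.7, which bounds $\sum_j|M_{ij}z_j|$ for a generalized Jacobian $M$, whereas the hypothesis bounds only $|\sum_jM_{ij}z_j|$. A bound on the first quantity is what the same paper calls \emph{strong} subhomogeneity.

In this work, we prove every conclusion of ST-3.6 and ST-3.7, with the original constants and without smoothness, for strongly subhomogeneous operators. For the contraction estimate no weaker hypothesis is possible, since we show that the two are equivalent. The existence statement needs no change of hypothesis. All of this follows from one elementary observation (Proposition~\ref{prop:euler}): in logarithmic coordinates, subhomogeneity bounds the slope of $F$ in the single direction $(1,\dots,1)$, while strong subhomogeneity bounds it in every direction. Table~\ref{tab:summary} summarizes the outcome.

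\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Conclusion of ST-3.6 and ST-3.7 & Original hypothesis & Strong subhomogeneity\\
\midrule
Thompson Lipschitz constant $\le\mu$ & false & true, and equivalent to it\\
Existence for $\mu<1$ & true & true\\
Uniqueness for $\mu<1$ & false & true\\
Convergence at rate $\mu^k$ for $\mu<1$ & false & true\\
\bottomrule
\end{tabular}
\caption{Status of the main theorem of \citet{ST}.}
\label{tab:summary}
\end{table}

\section{Related work}

Contraction arguments on cones are classical; see \citet{thompson1963}, \citet{bushell1973} and the monograph of \citet{LN}. \citet{nussbaum1994} showed how to obtain Lipschitz constants in the Thompson metric from infinitesimal information, without monotonicity; see also \citet[Section~3.3]{GQ}. Theorem~\ref{thm:lip} below is a concrete instance of his principle. The closest proof is that of \citet[Lemma~4 of the arXiv version]{GNH}, who derive the contraction estimate for $C^1$ maps from a blockwise form of strong subhomogeneity, using the scalar mean value theorem in logarithmic coordinates. For $C^1$ maps our calculation is essentially theirs, and we do not claim to shorten it. To reach Lipschitz maps we move the line of integration off a null set, a standard device that also underlies the mean value theorem of \citet{clarke1983}. Using it directly replaces all three tools of the argument in \citet{ST}. For normalized layers, the classical order comparison of Thompson replaces the differentiation of the normalization altogether, and Theorem~\ref{thm:normfix}(ii) is Bushell's argument in Hilbert's metric.

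In deep learning, nonlinear Perron--Frobenius theory has been applied to networks with nonnegative weights by \citet{piotrowski2021} and \citet{gabor2024}. Our counterexamples do not affect those works. On the other hand, \citet{bourgerie2026} apply ST-3.6 and ST-3.7 in their original form to signed graph propagation, so the guarantees derived there from these statements need to be re-examined. That two $\tanh$ units can be bistable is familiar, but we are not aware of an earlier report that this contradicts the theorem.

\section{Subhomogeneous and strongly subhomogeneous operators}

Inequalities, absolute values, scalar functions and quotients of vectors are taken entrywise. We write $\odot$ for the entrywise product and $\one$ for the all-ones vector. On $\R^n_{++}=\{z:z>0\}$ the Thompson metric is
\[
\delta(x,y)=\|\ln x-\ln y\|_\infty .
\]
It is complete, because $\ln$ is an isometry onto $(\R^n,\|\cdot\|_\infty)$. An operator $F$ is \emph{positive} if $F(z)>0$ whenever $z>0$, and \emph{order-preserving} if $F(x)\le F(y)$ whenever $0<x\le y$. For locally Lipschitz $F$, Clarke's Jacobian $\partial F(z)$ is the convex hull of all limits of $F'(z_k)$, where $z_k\to z$ through points of differentiability.

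\begin{definition}[\citealp{ST}]
Let $F:\R^n\to\R^m$ be positive and locally Lipschitz, and let $\mu>0$. We call $F$ \emph{$\mu$-subhomogeneous}, and write $F\in\sub_\mu$, if
\[
|Mz|\le\mu F(z)\qquad\text{for all } z>0,\ M\in\partial F(z).
\]
We call $F$ \emph{strongly $\mu$-subhomogeneous}, and write $F\in\ssub_\mu$, if
\[
|M|\,z\le\mu F(z)\qquad\text{for all } z>0,\ M\in\partial F(z).
\]
\end{definition}

The original definition asks for a Lipschitz operator. We need only the local property, and our counterexamples to the original theorems are globally Lipschitz. Clearly $\ssub_\mu\subseteq\sub_\mu$. The next example shows that the larger class is too large for ST-3.6 and ST-3.7.

\begin{example}\label{ex:main}
Fix any $\mu>0$, put $a=1+\frac1{2\mu}$ and $w=\frac12\ln3$, and define
\[
F(z)=\tanh(Wz)+a\one,\qquad W=w\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.
\]
This operator is smooth and globally Lipschitz, and $F>(a-1)\one>0$. With $s=w(z_1-z_2)$ we have $Wz=(s,-s)$ and $F'(z)=W/\cosh^2s$. Since $\cosh^2s\ge1+s^2\ge2|s|$,
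\[
|F'(z)z|=\frac{|s|}{\cosh^2s}\,\one\le\tfrac12\one=\mu(a-1)\one\le\mu F(z).
\]
Thus $F\in\sub_\mu$. But $\tanh w=\frac12$, so the three positive vectors
\[
(a,a),\qquad(a+\tfrac12,a-\tfrac12),\qquad(a-\tfrac12,a+\tfrac12)
\]
are all fixed by $F$. For $\mu<1$ this contradicts both contraction and uniqueness. Replacing $W$ by $-W$ preserves the hypotheses and makes the last two vectors a $2$-cycle, so convergence fails too.
\end{example}

\begin{remark}\label{rem:ae}
An inequality that is closed in $(z,M)$ and convex in $M$ holds for all $z>0$ and $M\in\partial F(z)$ if and only if it holds for $M=F'(z)$ at every $z>0$ where $F$ is differentiable. This is immediate from the definition of $\partial F$. In particular, the two notions agree whenever no row of $F'(z)$ contains entries of opposite signs, since then $|F'(z)|z=|F'(z)z|$. This covers the case $n=1$ and all order-preserving operators.
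\end{remark}

Both notions are explained by the following directional version of Euler's theorem on homogeneous functions. Its proof is in Appendix~\ref{app}.

\begin{proposition}\label{prop:euler}
Let $F:\R^n\to\R^m$ be positive and locally Lipschitz, let $\mu>0$, and fix $v\in\R^n$. The following are equivalent:
\begin{enumerate}
\item[(a)] $|M(v\odot z)|\le\mu F(z)$ for all $z>0$ and $M\in\partial F(z)$;
\item[(b)] $\delta\big(F(e^{tv}\odot z),F(z)\big)\le\mu|t|$ for all $z>0$ and $t\in\R$.
\end{enumerate}
\end{proposition}

Taking $v=\one$, we see that $F\in\sub_\mu$ if and only if
\begin{equation}\label{eq:ray}
\lambda^{-\mu}F(z)\le F(\lambda z)\le\lambda^{\mu}F(z)\qquad\text{for all } z>0,\ \lambda\ge1.
\end{equation}
So subhomogeneity compares only points on a common ray. The fixed points in Example~\ref{ex:main} lie on three different rays.

\subsection{Main result: Contraction, existence and uniqueness}

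We now state the corrected theorems, leaving the proofs to Appendix~\ref{app}. Letting $v$ range over the unit cube in Proposition~\ref{prop:euler} identifies exactly the operators for which the conclusion of ST-3.6 holds.

\begin{theorem}\label{thm:lip}
Let $F:\R^n\to\R^m$ be positive and locally Lipschitz, and let $\mu>0$. Then $F\in\ssub_\mu$ if and only if
\[
\delta(F(x),F(y))\le\mu\,\delta(x,y)\qquad\text{for all } x,y\in\R^n_{++}.
\]
\end{theorem}

The next result replaces ST-3.7. Its second part recovers existence under the original hypothesis, where no contraction is available.

\begin{theorem}\label{thm:fix}
Let $F:\R^n\to\R^n$ be positive and locally Lipschitz, and let $0<\mu<1$.
\begin{enumerate}
\item[(i)] If $F\in\ssub_\mu$, then $F$ has exactly one fixed point $z^*\in\R^n_{++}$. For every $z_0>0$, the iterates $z_{k+1}=F(z_k)$ satisfy
\[
\|z_k-z^*\|_\infty\le C\mu^k,\qquad C=\|z^*\|_\infty\big(e^{\delta(z_0,z^*)}-1\big).
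\]
\item[(ii)] If $F\in\sub_\mu$, then $F$ has at least one fixed point in $\R^n_{++}$.
\end{enumerate}
\end{theorem}

By Remark~\ref{rem:ae}, ST-3.6 and ST-3.7 are therefore correct as printed for order-preserving operators.

We turn to normalized layers. A \emph{scaling function} is a map $\varphi:\R^m_{++}\to(0,\infty)$ such that $\varphi(\lambda z)=\lambda\varphi(z)$ for $\lambda>0$ and $\varphi(x)\le\varphi(y)$ for $0<x<y$. Put $\nrm_\varphi(z)=z/\varphi(z)$. The following two theorems replace ST-3.8 and ST-3.9.

\begin{theorem}\label{thm:normlip}
Let $F:\R^n\to\R^m$ belong to $\ssub_\mu$, let $\varphi$ be a scaling function, and let $G=\nrm_\varphi\circ F$. Then $\delta(G(x),G(y))\le2\mu\,\delta(x,y)$ for all $x,y>0$.
\end{theorem}

\begin{theorem}\label{thm:normfix}
Let $F_1,\dots,F_d:\R^{n\times d}\to\R^n$ belong to $\ssub_\mu$, let $\varphi_1,\dots,\varphi_d$ be scaling functions, and for $X>0$ put
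\[
G(X)=\big[\nrm_{\varphi_1}(F_1(X)),\dots,\nrm_{\varphi_d}(F_d(X))\big].
\]
In each of the following cases $G$ has exactly one positive fixed point $X^*$, and the iterates from any $X_0>0$ satisfy $\|X_k-X^*\|_\infty=O(q^k)$:
\begin{enumerate}
\item[(i)] $\mu<1/2$, with $q=2\mu$;
\item[(ii)] $\mu<1$ and each $F_j$ is order-preserving and depends only on column $j$ of $X$, with $q=\mu$.
\end{enumerate}
\end{theorem}

The original statements make three further claims. For entrywise positive Jacobians, ST-3.8 replaces $2\mu$ by $\mu$, and ST-3.9 allows $\mu<1$ even when the columns interact. ST-3.9 also gives the rate $\mu^k$ in case (i). Strong subhomogeneity does not rescue any of these claims.

\begin{example}\label{ex:norm}
Let $n=d=2$, $0<\mu<1$ and $K>5$. Put $\psi(s)=(1+s)^\mu$ for $s\ge0$ and $\psi(s)=1+\mu s$ for $s<0$. Define
\[
A_j(X)=\psi\Big(KX_{2j}+\sum_{i,l}X_{il}\Big),\qquad F_1=(A_2,A_1),\qquad F_2=(A_1,A_2),
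\]
and $\varphi_1(z)=\varphi_2(z)=z_1$. The $F_j$ are positive, $C^1$ and globally Lipschitz, with entrywise positive Jacobians. They belong to $\ssub_\mu$ because $s\psi'(s)\le\mu\psi(s)$ for $s\ge0$. For $r>0$ we have $G(Y_r)=Y_{g(r)}$, where
\[
Y_r=\begin{bmatrix}1&1\\ r&1/r\end{bmatrix},\qquad
g(r)=\left(\frac{3+r+1/r+Kr}{3+r+1/r+K/r}\right)^{\mu}.
\]
Here $g(1)=1$ and $g'(1)=2\mu K/(K+5)>\mu$. This has three consequences.

First, the Thompson Lipschitz constant of $\nrm_{\varphi_1}\circ F_1$ is at least $\lim_{r\to1}|\ln g(r)|/|\ln r|=g'(1)$. Letting $K\to\infty$ shows that the factor $2$ in Theorem~\ref{thm:normlip} is optimal.

Second, if $\mu>1/2$ and $K$ is large, then $g'(1)>1$, so $g(r)>r$ for $r$ slightly above $1$. As $g\le(1+K)^\mu$, there is an $r>1$ with $g(r)=r$. Then $G$ fixes both $Y_1$ and $Y_r$.

Third, if $\mu<1/2$ and $r_0>1$, the sequence $r_{k+1}=g(r_k)$ stays above $1$, and it tends to $1$ by Theorem~\ref{thm:normfix}(i). Hence $(r_{k+1}-1)/(r_k-1)\to g'(1)>\mu$, and the error is not $O(\mu^k)$.
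\end{example}

\section{Consequences for subhomogeneous deep equilibrium models}

Let $\sigma$ be an activation function acting entrywise, $W\in\R^{n\times n}$ a weight matrix, and $b\ge0$ the injected input. With nonnegative weights, it is still enough to check a condition on $\sigma$.

\begin{proposition}\label{prop:pos}
Let $\sigma:\R\to\R$ belong to $\sub_\mu$ with $\mu<1$, and let $W\ge0$ have no zero row. Let $F(z)=\sigma(Wz)+b$ or $F(z)=\sigma(Wz+b)$. Then $F$ has exactly one positive fixed point, and the iterates from any positive vector converge to it with error $O(\mu^k)$. If $\sigma$ is nondecreasing, the same holds for $\nrm_\varphi\circ F$, for every scaling function $\varphi$.
\end{proposition}

With unrestricted weights, the failure in Example~\ref{ex:main} cannot be avoided by a larger shift or a different activation.

\begin{proposition}\label{prop:nogo}
Let $n\ge2$, let $b\ge0$, and let $\sigma:\R\to(0,\infty)$ be any nonconstant function. There is a matrix $W$ for which $z=\sigma(Wz)+b$ has at least $n$ positive solutions. For every scaling function $\varphi$, there is also such a matrix for $z=\nrm_\varphi(\sigma(Wz)+b)$.
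\end{proposition}

Thus the two rows of Table~2 of \citet{ST} that place no condition on $W$ do not guarantee uniqueness. This is a worst-case statement, and it does not bear on the accuracies reported for their trained models.

\section{Conclusions}

The fixed point theorem for subhomogeneous DEQ models is false in its published form. Subhomogeneity of degree less than one controls an operator along rays, which gives existence but neither uniqueness nor convergence. Strong subhomogeneity controls all directions and is equivalent to the contraction estimate, by one integration in logarithmic coordinates. The corrected theorem covers layers with nonnegative weights, while any uniqueness guarantee for signed layers $\sigma(Wz)+b$ must involve $W$.

\appendix
\section{Proofs}\label{app}

We use no result of \citet{ST}. Besides Fubini's theorem, we need the following textbook facts. A locally Lipschitz map is differentiable almost everywhere (Rademacher), and in one variable it is the integral of its derivative. A contraction of a nonempty complete metric space has exactly one fixed point (Banach). A continuous self-map of a closed cube has a fixed point (Brouwer); this is used only for Theorem~\ref{thm:fix}(ii). The first three proofs make up the whole proof of the corrected main theorem.

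\begin{proof}[Proof of Proposition~\ref{prop:euler}]
The map $f(u)=\ln F(e^u)$ is locally Lipschitz on $\R^n$. It is differentiable at $u$ exactly when $F$ is differentiable at $z=e^u$, and then $f'(u)v=F'(z)(v\odot z)/F(z)$. By Remark~\ref{rem:ae}, (a) says that $\|f'(u)v\|_\infty\le\mu$ wherever $f'(u)$ exists. Condition (b) says that $\|f(u+tv)-f(u)\|_\infty\le\mu|t|$ for all $u$ and $t$. Dividing by $|t|$ and letting $t\to0$ shows that (b) implies (a).

Assume (a). For each $s$, the derivative $f'(u+sv)$ exists for almost every $u$. By Fubini's theorem, for almost every $u$ it exists for almost every $s$. For such $u$,
\[
\|f(u+tv)-f(u)\|_\infty=\Big\|\int_0^tf'(u+sv)\,v\,ds\Big\|_\infty\le\mu|t|.
\]
These $u$ are dense and $f$ is continuous, so (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
For $z>0$, the maximum of $|\sum_jM_{ij}v_jz_j|$ over $\|v\|_\infty=1$ is $\sum_j|M_{ij}|z_j$. Hence $F\in\ssub_\mu$ if and only if (a), or equivalently (b), holds for all $v$ with $\|v\|_\infty=1$. This is the claimed estimate, because any $x,y>0$ can be written as $x=e^{tv}\odot y$ with $\|v\|_\infty=1$, and then $|t|=\delta(x,y)$.
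\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fix}(i)]
By Theorem~\ref{thm:lip} and Banach's theorem, $F$ has exactly one fixed point $z^*>0$, and $\delta(z_k,z^*)\le D\mu^k$ with $D=\delta(z_0,z^*)$. Using $|e^s-1|\le e^{|s|}-1$ and then the convexity of the exponential, we get
\begin{equation}\label{eq:rate}
\|z_k-z^*\|_\infty\le\|z^*\|_\infty\big(e^{D\mu^k}-1\big)\le\|z^*\|_\infty\big(e^D-1\big)\mu^k,
\end{equation}
as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fix}(ii)]
By continuity, $F\ge0$ on the closed orthant, and \eqref{eq:ray} gives
\[
\lambda^{-\mu}F(z/\lambda)\le F(z)\le\lambda^\mu F(z/\lambda)\qquad\text{for all } z\ge0,\ \lambda\ge1.
\]
Let $K$ be the maximum of $\|F\|_\infty$ on $[0,1]^n$, and choose $R\ge1$ with $KR^\mu\le R$. The upper bound with $\lambda=R$ shows that $F$ maps $[0,R]^n$ into itself. By Brouwer's theorem there is a fixed point $z^*\ge0$.

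It remains to show that $z^*>0$. If $F_i(0)=0$ for some $i$, the Lipschitz bound near the origin gives
\[
0<F_i(\one)\le\lambda^\mu F_i(\one/\lambda)=O(\lambda^{\mu-1})\qquad\text{as }\lambda\to\infty,
\]
which is impossible. So $F(0)>0$, and for large $\lambda$ we obtain $z^*=F(z^*)\ge\lambda^{-\mu}F(z^*/\lambda)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normlip}]
If $0<x\le\alpha y$ with $y>0$, then $x<\alpha'y$ for every $\alpha'>\alpha$. Applying $\varphi$ and letting $\alpha'\downarrow\alpha$, we find
\begin{equation}\label{eq:phi}
x\le\alpha y\quad\Longrightarrow\quad\varphi(x)\le\alpha\varphi(y).
\end{equation}
Taking $\alpha=e^{\delta(x,y)}$ and using symmetry gives $|\ln\varphi(x)-\ln\varphi(y)|\le\delta(x,y)$. By the triangle inequality, $\nrm_\varphi$ is $2$-Lipschitz for $\delta$. Now apply Theorem~\ref{thm:lip}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normfix}]
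(i) The Thompson distance between two matrices is the largest distance between corresponding columns. So $G$ is a $2\mu$-contraction by Theorem~\ref{thm:normlip}. Apply Banach's theorem and \eqref{eq:rate}, with $2\mu$ in place of $\mu$.

(ii) The columns evolve independently, so we may take $d=1$ and drop the index. The map $G$ takes values in $S=\{z>0:\varphi(z)=1\}$. The previous proof shows that $\varphi$ is continuous for $\delta$, so $S$ is closed and hence complete. For $x,y>0$ put
\[
\alpha=\max_i x_i/y_i,\qquad\beta=\max_i y_i/x_i,\qquad h(x,y)=\ln\alpha+\ln\beta .
\]
Hilbert's distance $h$ is symmetric, satisfies the triangle inequality, and is unchanged when either argument is multiplied by a positive scalar. For $x,y\in S$, \eqref{eq:phi} gives $\alpha,\beta\ge1$. Hence $\delta\le h\le2\delta$ on $S$, and $(S,h)$ is a complete metric space. Moreover, by \eqref{eq:ray},
\[
F(x)\le F(\alpha y)\le\alpha^\mu F(y),\qquad F(y)\le F(\beta x)\le\beta^\mu F(x).
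\]
Therefore $h(G(x),G(y))=h(F(x),F(y))\le\mu\,h(x,y)$ on $S$. Banach's theorem gives a unique fixed point $X^*$. Since $X_1\in S$, we have $\delta(X_k,X^*)\le D\mu^k$ for some $D$, and \eqref{eq:rate} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pos}]
For $\lambda\ge1$, the positive maps $z\mapsto Wz$ and $z\mapsto z+b$ preserve the relation $\lambda^{-1}y\le x\le\lambda y$, so they are $1$-Lipschitz for $\delta$. By Remark~\ref{rem:ae} and Theorem~\ref{thm:lip} in dimension one, $\sigma$ is $\mu$-Lipschitz for $\delta$, and so is its entrywise action. Hence $F$ is $\mu$-Lipschitz, that is, $F\in\ssub_\mu$, and Theorem~\ref{thm:fix}(i) applies. If $\sigma$ is nondecreasing, then $F$ is order-preserving, and Theorem~\ref{thm:normfix}(ii) applies with $d=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nogo}]
Choose $s,t$ with $\gamma=\sigma(t)-\sigma(s)>0$, and let $c=\sigma(s)\one+b>0$. With $e_1,\dots,e_n$ the standard basis, put
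\[
u_j=s\one+(t-s)e_j,\qquad p_j=\sigma(u_j)+b=c+\gamma e_j .
\]
The positive vectors $p_j$ form a basis, since $\det(\gamma I+c\one^\top)=\gamma^{n-1}(\gamma+\one^\top c)>0$. Define $W$ by $Wp_j=u_j$. Then $\sigma(Wp_j)+b=p_j$ for every $j$. For the normalized equation, the vectors $\hat p_j=\nrm_\varphi(p_j)$ also form a basis, and defining $W$ by $W\hat p_j=u_j$ makes each of them a solution.
\end{proof}

\end{document}
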